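# EXPLORATION ALONE MAKES ASYNCHRONOUS Q-LEARNING MINIMAX OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much an exploration policy can improve Q-learning when the update rule is left unchanged. For effective horizon $H$ and accuracy $\Delta$, Q-learning is known to need order $H^4/\Delta^2$ samples per state-action pair, while the minimax order is $H^3/\Delta^2$. We show that exploration can close this gap. Under a policy that plays the action whose Q-value is farthest from a plug-in estimate, the last iterate of ordinary Q-learning attains the minimax order up to logarithms. This holds from any initial table and without action gaps, along a single trajectory of a recurrent Markov decision process, and in every finite one if restarts are allowed. The same argument bounds the overestimation of plain ε-greedy Q-learning with step size $\alpha$ by $\tilde O(H\sqrt{\alpha(1+\varepsilon H)})$. Two lower bounds show that both feedback and trajectories matter. No stationary policy beats $H^4$, and if states are drawn independently, no exploration policy does, even one that knows the model.

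## 1 INTRODUCTION

Q-learning (Watkins and Dayan 1992) is the basic model-free algorithm of reinforcement learning, and it is regarded as statistically inefficient. Write $H=1/(1-\gamma)$ for the effective horizon. Estimating all optimal Q-values to within $\Delta$ takes order $H^3/\Delta^2$ samples per state-action pair (Azar et al. 2013). Li et al. (2024) proved that the corresponding order for Q-learning is $H^4/\Delta^2$, under synchronous sampling or a fixed behavior policy; see also Chen et al. (2026). The loss is attributed to overestimation caused by the maximum in the update. Remedies change the estimator, for instance by variance reduction (Wainwright 2019; Li et al. 2022) or by averaging (Li et al. 2023).

Shi et al. (2025) proposed changing the data instead. They derive a central limit theorem for asynchronous Q-learning and use an empirical model to choose a stationary exploration policy with a small asymptotic variance. Related designs exist for model-based estimators (Al Marjani et al. 2021; Zhu et al. 2023; Hu et al. 2026). Finite-sample guarantees are also available for Q-learning with adaptive exploration (Nanda and Chen 2025; Singh et al. 2026). To our knowledge, none of these works shows that exploration can improve the worst-case order of Q-learning.

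We prove that it can, all the way to the minimax limit (Theorem 1). The update, the step sizes and the use of the last iterate are standard. Only the data collection is new. We also show that overestimation is governed by how often non-greedy actions are played (Theorem 2). For $\varepsilon\le 1-\gamma$, ε-greedy Q-learning overestimates by no more than the worst-case fluctuation of a single entry, up to a logarithm.

The mechanism is as follows. Each update imports the error of the successor state. If the agent moves to that state and plays the action with the largest error, the entry responsible is the next one corrected, and the imported errors telescope. Such cancellations underlie the quadratic analyses of on-policy temporal difference learning (Schapire and Warmuth 1996; Tsitsiklis and Van Roy 1997), the regret analysis of Jin et al. (2018), and the stability result of Meyn (2024). We obtain a sharp uniform bound by using high powers of the error, with state weights that absorb the variance. Prioritizing by error goes back to Moore and Atkeson (1993), and Kumar et al. (2020) study corrective feedback in deep Q-learning.

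Like the policies of Shi et al. (2025), the policy in Theorem 1 keeps an empirical model. The theorem therefore does not improve on the plug-in estimate. It shows that the Q-table, which moves only through the usual update, can be held at the same accuracy. This is not automatic. We prove that every stationary policy retains the order $H^4$ (Theorem 3). If states are sampled independently, so does every exploration policy, even one that is given $Q^*$ (Theorem 4).

Section 2 sets up the algorithm and proves a drift inequality. Section 3 applies it to two exploration policies. Section 4 constructs the hard instances, and Section 5 lists open questions.

## 2 ASYNCHRONOUS Q-LEARNING

We work with a Markov decision process (MDP) that has $S$ states, at most $A$ actions in each, and discount factor $\gamma\in[1/2,1)$. Let $D=SA$. A pair $x=(s,a)$ yields a reward $r\in[0,1]$ and a successor $s'\sim P_x$, independently of the past. At step $t$ the agent plays $x_t=(s_t,a_t)$, observes $(r_t,s_t')$, and changes one entry:
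$$Q_{t+1}(x_t)=Q_t(x_t)+\alpha_t\big(r_t+\gamma V_t(s_t')-Q_t(x_t)\big),\qquad V_t(s):=\max_aQ_t(s,a).\tag{1}$$
The initial table $Q_1$ has entries in $[0,H]$, and hence so does every $Q_t$.

An exploration policy is any rule that chooses $a_t$ from $s_t$ and the past. Normally $s_{t+1}=s_t'$. A *restart* draws $s_{t+1}$ uniformly at random instead, and does not affect (1). We write $Q^*,V^*$ for the optimal values, $\|\cdot\|$ for the maximum norm, and $c,C$ for positive universal constants.

**Assumption 1** The step sizes $\alpha_t\in(0,1]$ are deterministic and nonincreasing, and $t\alpha_t$ is nondecreasing.

This covers constant step sizes and the family $k^\rho/(t+k)^\rho$, $\rho\le1$, of Shi et al. (2025). When restarts are unavailable, we use the following recurrence condition.

**Assumption 2** Every stationary policy induces an irreducible chain on the states.

Under Assumption 2, let $h_s(\tilde s)$ be the largest expected time, over all policies, to reach $s$ from $\tilde s$, with $h_s(s)=0$. Let $h\ge1$ bound these times, and let $\tau=\max_{s,a}(1+P_{s,a}h_s)$ be the largest expected return time. Then
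$$P_{\tilde s,a}h_s\le h_s(\tilde s)-1\quad(\tilde s\ne s),\qquad P_{s,a}h_s\le\tau-1.\tag{2}$$
By Kac's formula, $1/\tau$ is the smallest stationary probability of a state under any stationary policy.

Fix an accuracy $\Delta\in(0,1]$, a failure probability $\delta\in(0,1)$, and a budget $T$ divisible by 4. Put $L=\log(DHT/(\delta\Delta))$.

### 2.1 Weights that absorb the variance

Given $\bar V\in[0,H]^S$, let $m(x)$ and $\sigma^2(x)$ be the mean and variance of $y=r+\gamma\bar V(s')\in[0,H]$ at the pair $x$. Define
$$\kappa(x)=\frac1H+\frac{\sigma^2(x)}{H^2}\le1,\qquad \omega(s)=1-\frac16\Big(1-\frac{\bar V(s)}H\Big)^2\in\Big[\frac56,1\Big].$$
The next lemma is a one-step form of the total variance bound of Azar et al. (2013).

**Lemma 1** If $x=(s,a)$ and $m(x)\le\bar V(s)+1$, then $\gamma P_x\omega\le\omega(s)-\kappa(x)/6$.

*Proof.* Let $d=1-\bar V/H$. For $z,z'\in[0,1]$, the inequality $z\ge z'-1/H$ implies $z^2\ge z'^2-2/H$. We have $d(s')\ge1-y/H-1/H$ and $1-m(x)/H\ge d(s)-1/H$. Hence
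$$P_xd^2\ge\Big(1-\frac{m(x)}H\Big)^2+\frac{\sigma^2(x)}{H^2}-\frac2H\ge d(s)^2+\frac{\sigma^2(x)}{H^2}-\frac4H.$$
Thus $P_x\omega\le\omega(s)-\sigma^2(x)/(6H^2)+4/(6H)$. Finally, $\gamma P_x\omega\le P_x\omega-5/(6H)$. □

### 2.2 A drift inequality along trajectories

Set $c_0=1/300$. We treat two error measures at once, and Lemma 1 applies to both.

- **(E1)** $e_t(x)=|Q_t(x)-\bar Q(x)|$. Here $\bar Q$ is a fixed table with entries in $[0,H]$, $\bar V(s)=\max_a\bar Q(s,a)$, and $|m(x)-\bar Q(x)|\le c_0\Delta\kappa(x)$ for all $x$.
- **(E2)** $e_t(s,a)=(Q_t(s,a)-V^*(s))^+$, with $\bar V=V^*$.

For an exponent $p$, let
$$u_t(s,a)=\frac{e_t(s,a)}{\omega(s)},\quad \Phi_t=\sum_{s,a}\omega(s)u_t(s,a)^p,\quad K_t=\omega(s_t)u_t(x_t)^p,\quad G_t=\Phi_t-\alpha_tK_t.$$
The correction $\alpha_tK_t$ carries the telescoping from one step to the next.

**Proposition 1** Suppose that the following hold from step $t_0$ to step $T$.

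(a) After each step, a restart occurs independently with probability $q\le1/2$.

(b) Given $s_t$ and the past, $a_t$ maximizes $e_t(s_t,\cdot)$ with probability at least $1-\varepsilon\ge1/2$.

(c) $p\ge1300(L+(\varepsilon+q)H)$ and $\gamma\alpha_t\le\alpha_{t+1}\le\alpha_t\le c_0\Delta^2/(pH^2)$.

Then $\Phi_t/2\le G_t\le\Phi_t$, and for $t_0\le t<T$,
$$\mathbb EG_{t+1}\le\mathbb EG_t-\frac{\alpha_tp}{12H}\mathbb EK_t-\frac{\alpha_tq}{4D}\mathbb E\Phi_{t+1}+2(2\Delta)^p.\tag{3}$$

*Proof.* The first claim follows from $0\le K_t\le\Phi_t$. Abbreviate $\alpha=\alpha_t$, $u=u_t(x_t)$, $\kappa=\kappa(x_t)$, $\omega=\omega(s_t)$ and $\omega'=\omega(s_t')$. Let $v=\max_au_{t+1}(s_t',a)$ and $\theta=\gamma(1-\varepsilon)(1-q)$. Let $\mathbb E_t$ condition on everything up to the choice of $a_t$. We first show that
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\alpha\theta\,\mathbb E_t[\omega'v^p]-\alpha\Big(1+\frac p{12H}\Big)K_t+2(2\Delta)^p.\tag{4}$$

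An update moves an entry by at most $\alpha H$, and $4\alpha H\le\Delta/(2p)$. If $u<\Delta$, then $\Phi_{t+1}-\Phi_t\le(2\Delta)^p$ and $\alpha(1+p/(12H))K_t\le\Delta^p$, so (4) holds.

Now let $u\ge\Delta$. The updated entry then stays on the same side of its reference value. Let $\xi=\pm(r_t+\gamma\bar V(s_t')-m(x_t))$, with the sign given by that side. Under either error measure, (1) gives
$$e_{t+1}(x_t)\le e_t(x_t)+\alpha\big(\xi+c_0\Delta\kappa+\gamma\max_ae_t(s_t',a)-e_t(x_t)\big).$$
Under (E2), this uses $m(x_t)=Q^*(x_t)\le V^*(s_t)$. We also have $\max_ae_t(s_t',a)\le\omega'v+\alpha H$ and $\alpha H\le c_0\Delta\kappa$. Therefore $u_{t+1}(x_t)\le u+\alpha Z/\omega$, where
$$Z=\xi+\gamma\omega'v-\omega u+2c_0\Delta\kappa,\qquad|Z|\le3H.$$
Since $\alpha|Z|/\omega\le u/(2p)$, Taylor's formula yields
$$\Phi_{t+1}-\Phi_t\le\alpha pu^{p-1}\big(Z+\alpha pZ^2/u\big).$$

Both $\gamma\omega'v$ and $\omega u$ lie in $[0,H]$, so $Z^2\le3(\xi^2+H\omega'v+Hu+1)$. Moreover, $\alpha p/u\le c_0\Delta/H^2$ and $\Delta\le\min(1,u)$. With $\gamma_1=\gamma+3c_0/H\le1$, we obtain
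$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\alpha pu^{p-1}\big(\gamma_1\mathbb E_t[\omega'v]-\omega u+8c_0\kappa u\big).$$

Because $\log(1/\theta)\le2(\varepsilon+q+1/H)$, condition (c) gives $\theta^{-1/(p-1)}\le1+c_0/H$. By Young's inequality,
$$p\gamma_1u^{p-1}v\le\theta v^p+(p-1)\gamma_1\theta^{-1/(p-1)}u^p\le\theta v^p+(p-1)(\gamma+4c_0/H)u^p.$$
Multiply by $\omega'$, take expectations, and apply Lemma 1 to get
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\alpha\theta\,\mathbb E_t[\omega'v^p]-\alpha\omega u^p-\alpha\kappa u^p\Big(\frac{p-1}6-12c_0p\Big).$$
The last bracket is at least $p/12$, and $\kappa u^p\ge K_t/H$. This proves (4).

It remains to cancel the imported term. Condition on $Q_{t+1}$, $s_t'$ and the past. Without a restart, $K_{t+1}=\omega'v^p$ with probability at least $1-\varepsilon$. After a restart, the mean of $K_{t+1}$ is at least $(1-\varepsilon)\Phi_{t+1}/D$. Hence
$$\alpha_{t+1}\mathbb E_tK_{t+1}\ge\alpha\theta\,\mathbb E_t[\omega'v^p]+\frac{\alpha q}{4D}\mathbb E_t\Phi_{t+1}.$$
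Subtracting this from (4) gives (3). □

No mixing property has been used so far. Coverage is needed only to forget the initial table.

**Lemma 2** Under the hypotheses of Proposition 1, define $t_*$ by any of the following cases that applies:

(i) $t_*=0$ if $\Phi_{t_0}=0$;

(ii) $t_*=8pLD/(q\alpha_T)$ if $q>0$;

(iii) $t_*=L(48A\tau H/\alpha_T+ph)$ if $q=0$ and Assumption 2 holds.

With probability at least $1-\delta/2$, $\max_xe_t(x)\le6\Delta$ for all $t_0+t_*\le t\le T$.

*Proof.* It suffices to show that $\mathbb EG_t\le5DT(2\Delta)^p$ for these $t$. Markov's inequality and a union bound then bound the failure probability by $12DT^23^{-p}\le\delta/2$. We will use $\Phi_{t_0}\le D(2H)^p$ and $e^{-pL}\le(\Delta/H)^p$.

In case (i), sum (3). In case (ii), (3) gives $\mathbb EG_{t+1}\le e^{-\alpha_Tq/(8D)}\mathbb EG_t+2(2\Delta)^p$, and we iterate.

In case (iii), we may assume that $h\le T$. Put
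$$\phi_t(s)=\omega(s)\max_au_t(s,a)^p,\qquad\Psi_t=\sum_sh_s(s_t)\phi_t(s).$$
Only $\phi_t(s_t)$ changes at step $t$, and $\phi_{t+1}(s_t)\le2\phi_t(s_t)+(2\Delta)^p$. By (2),
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\sum_s\phi_t(s)+2\tau\phi_t(s_t)+\tau(2\Delta)^p.$$
Condition (b) gives $\mathbb E\phi_t(s_t)\le2\mathbb EK_t$. Let $b=\alpha_Tp/(48H\tau)$ and $J_t=\mathbb E[G_t+b\Psi_t]$. Combining with (3),
$$J_{t+1}\le J_t-b\,\mathbb E\sum_s\phi_t(s)+3(2\Delta)^p\le\Big(1-\frac b{A+bh}\Big)J_t+3(2\Delta)^p,$$
where we used $G_t+b\Psi_t\le(A+bh)\sum_s\phi_t(s)$. Since $t_*=pL(A/b+h)$ and $J_{t_0}\le2DT(2H)^p$, iteration finishes the proof. □

## 3 EXPLORATION POLICIES

Proposition 1 asks the agent to play the action with the largest error. For the two-sided error (E1), this requires a reference table. For the one-sided error (E2), the greedy action already qualifies.

### 3.1 A minimax optimal exploration policy

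We consider two settings.

- **(C)** There is one continuing trajectory, and Assumption 2 holds. Put $M=A\tau$.
- **(R)** The MDP is arbitrary, and the agent may request restarts. Put $M=SA$ and $h=1$.

**Algorithm 1** Largest-Error Exploration Policy

> **Input:** budget $T$, step sizes, initial table $Q_1$, and $N=\lfloor T/(16M)\rfloor$.
>
> 1. For $t\le T/2$, choose $a_t$ uniformly and apply (1). In setting (R), restart after every step.
> 2. Form the empirical MDP from the first $N$ samples of each pair, and let $\bar Q$ be its optimal Q-table. If some pair has too few samples, set $\bar Q=0$.
> 3. For $t>T/2$, choose $a_t\in\arg\max_a|Q_t(s_t,a)-\bar Q(s_t,a)|$ and apply (1). In setting (R), restart after each step with probability $1/H$.

**Theorem 1** In setting (C) or (R), let Assumption 1 hold, and suppose that
$$\frac{CMHL^2}T\le\alpha_T\le\frac{c\Delta^2}{H^2L},\qquad T\ge ChL^2.\tag{5}$$
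Then, from any initial table, Algorithm 1 ensures with probability at least $1-\delta$ that
$$\|Q_t-Q^*\|\le\Delta\quad\text{for all }3T/4\le t\le T.$$
In particular, with a suitable constant step size or a suitable $\alpha_t=k/(t+k)$, it is enough to have a budget of order
$$\frac{MH^3L^3}{\Delta^2}+hL^2.$$

*Proof.* We prove the bound $7\Delta$, and rescaling $\Delta$ gives the claim. By (5), $N\ge C'H^3L/\Delta^2$, where $C'$ is as large as we wish. Attach to each pair an i.i.d. sequence of outcomes, read in order at its visits.

*Step 1: every pair receives $N$ samples.* In setting (R), this holds with probability at least $1-\delta/4$ by the Chernoff bound.

In setting (C), fix $s$ and put $\vartheta=1/(2h)$ and $F=1+2\vartheta h_s\le2$. By (2), $e^\vartheta P_{\tilde s,a}F\le F(\tilde s)$ for $\tilde s\ne s$. So the time $R$ to reach $s$ from $\tilde s$ satisfies $\mathbb Ee^{\vartheta R}\le F(\tilde s)$. Each return time to $s$ then has conditional exponential moment at most $e^\vartheta(1+2\vartheta(\tau-1))\le e^{2\vartheta\tau}$.

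Since $4AN\tau\le T/4$, the state $s$ is visited $2AN$ times in the first half, except with probability at most $4e^{-T/(8h)}$. Each action is chosen in at least $N$ of these visits, except with probability at most $e^{-N/4}$. A union bound again gives probability at least $1-\delta/4$.

*Step 2: $\bar Q$ satisfies (E1).* We adapt the leave-one-out argument of Agarwal et al. (2020). Fix $x$. For $z\in[0,H]$, let $Q^z$ solve the empirical Bellman equations with the equation at $x$ replaced by $Q^z(x)=z$. This table does not depend on the samples of $x$. By contraction, $\|Q^z-Q^{z'}\|\le|z-z'|$, and $\bar Q=Q^{\bar Q(x)}$.

Apply Bernstein's inequality to $r+\gamma\max_aQ^z(s',a)$, for $z$ on a grid of mesh $H/N$. Passing from the nearest grid point to $\bar Q(x)$ changes means and standard deviations by at most $H/N$. So with probability at least $1-\delta/4$, for all $x$,
$$|m(x)-\bar Q(x)|\le C\Big(\sigma(x)\sqrt{L/N}+HL/N\Big)\le c_0\Delta\kappa(x).$$
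The last inequality uses $\sigma(x)\le H^{3/2}\kappa(x)$ and $1\le H\kappa(x)$.

*Step 3: $\bar Q$ is close to $Q^*$.* Let $x=(s,a)$ maximize $|\bar Q(x)-Q^*(x)|/\omega(s)$, and call the maximum $u$. The Bellman equation and Lemma 1 give
$$u\,\omega(s)\le c_0\Delta\kappa(x)+u\gamma P_x\omega\le c_0\Delta\kappa(x)+u\big(\omega(s)-\kappa(x)/6\big).$$
Hence $\|\bar Q-Q^*\|\le u\le6c_0\Delta\le\Delta$.

*Step 4: $Q_t$ is close to $\bar Q$.* Condition on a first half in which Steps 1 and 2 succeed. For $t>T/2$, Assumption 1 gives $\alpha_t\le2\alpha_T$ and $\alpha_{t+1}\ge\alpha_tt/(t+1)\ge\gamma\alpha_t$. Apply Lemma 2 with $t_0=T/2+1$, $\varepsilon=0$, $q\in\{0,1/H\}$ and $p=2600L$. By (5), $t_*\le T/4-1$. Thus $\|Q_t-\bar Q\|\le6\Delta$ on $[3T/4,T]$, with probability at least $1-\delta/2$. □

On the event of Theorem 1, the greedy action at every state is within $2\Delta$ of the best under $Q^*$. If all action gaps exceed $2\Delta$, the probability of correct selection is therefore at least $1-\delta$.

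The leading term is optimal among all estimators, up to logarithms. In setting (R), this follows from the $\Omega(SAH^3/\Delta^2)$ lower bound of Azar et al. (2013), which holds even with a generative model.

For setting (C), let $\tau\ge3$ and $H\ge20$, and take states $s\in\{0,1\}$ with reward $s$. State 0 moves to state 1 with probability $v=1/((\tau-1)H)$. Each of $A$ actions moves state 1 to state 0 with probability $u=1/H$. Starting from state 0, some action of state 1 is used at most $T/(A\tau)$ times in expectation. Lower its exit probability by $10\Delta/H^2$. As $V^*(1)=H(1+\gamma Hv)/(1+\gamma Hu+\gamma Hv)$, this raises $V^*(1)$ by more than $2\Delta$. Both MDPs have expected return times at most $\tau$, and the relative entropy between their data is $O(T\Delta^2/(A\tau H^3))$. By Pinsker's inequality, accuracy $\Delta$ with probability $3/4$ on both requires $T\ge cA\tau H^3/\Delta^2$.

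### 3.2 Overestimation under ε-greedy exploration

The next result uses no model and no reference table.

**Theorem 2** Run Q-learning along one trajectory of any MDP, playing a greedy action with conditional probability at least $1-\varepsilon\ge1/2$ at each step. Let the step size be a constant
$$\alpha\le\frac{c\Delta^2}{H^2(L+\varepsilon H)}.$$
If $V_1\le V^*$, for example if $Q_1=0$, then with probability at least $1-\delta$,
$$V_t(s)\le V^*(s)+\Delta\quad\text{for all }s\text{ and all }t\le T.$$
Under Assumption 2, the same bound holds from any initial table for $CL\big(A\tau H/\alpha+h(L+\varepsilon H)\big)\le t\le T$.

*Proof.* A greedy action maximizes the error (E2). Apply cases (i) and (iii) of Lemma 2 with $t_0=1$, $q=0$ and $p=1300(L+\varepsilon H)$, and rescale $\Delta$. □

For $\varepsilon\le1/H$, the overestimation is thus $\tilde O(H\sqrt\alpha)$. By comparison, (7) below shows that uniformly random actions can cause an error of order $H^{3/2}\sqrt\alpha$. Theorem 2 is one-sided and does not control underestimation.

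## 4 HARD INSTANCES

Algorithm 1 reacts to the current table, and it continues from the sampled successor. This section shows that the fourth power returns if the policy is stationary or if the states are drawn independently. Both constructions start from $Q_1\equiv H$.

### 4.1 Stationary exploration

Let $H\ge4$. Take states $s\in\{0,1\}$ with reward $s$ and two identical actions in each. The state switches with probability $1/H$, and $s_1=1$. Here $\tau=2$ and $h=H$. For $T\ge\tilde O(H^3)$, Theorem 1 therefore gives expected error $\tilde O(\sqrt{H^3/T})$ throughout $[3T/4,T]$.

**Theorem 3** On this MDP, for every stationary exploration policy, all step sizes satisfying Assumption 1, and every $T\ge H^2$ divisible by 4,
$$\max_{3T/4\le t\le T}\mathbb E\|Q_t-Q^*\|\ge c\sqrt{\frac{H^4}{T\log^3T}}.$$

*Proof.* Let $n_t=\|Q_t-Q^*\|$, and call the left side $\bar n$. We may assume that $\bar n\le H/4$. Let $\pi_1\ge\pi_2$ be the action probabilities in state 1. A direct computation gives $V^*(1)\le0.7H$ and $V^*(1)-V^*(0)\ge H/3$.

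When the pair $(1,2)$ is updated, its mean temporal difference is at least $1-(1-\gamma^2)H\ge-1$. So $H-\pi_2\sum_{t<T}\alpha_t\le\mathbb EQ_T(1,2)\le0.95H$. Assumption 1 gives $\sum_{t<T}\alpha_t\le2\alpha_TT\log T$, and hence
$$\pi_2\alpha_TT\ge H/(40\log T).\tag{6}$$

Put $X_t=Q_t(1,1)-Q_t(1,2)$ and $Y_t=\sum_a(Q_t-Q^*)(1,a)/\pi_a$. These change only when $s_t=1$, so condition on a history with $s_t=1$. The mean temporal difference of action $a$ is $V_t(1)-Q_t(1,a)+\beta_t$, where
$$\beta_t=1-(1-\gamma^2)V_t(1)+\gamma V_t(0)/H,\qquad|\beta_t|\le3n_t/H.$$
So $Y_t$ has drift $\alpha_t(|X_t|+2\beta_t)$, and the drift of $X_t$ is at most $\alpha_t(|X_t|+|\beta_t|)$ in absolute value.

Let $w=\min(1,\sqrt{\alpha_TH})$ and $g(z)=\sqrt{z^2+w^2}$. The function $g$ is convex and 1-Lipschitz. For $|z|\le w$,
$$g(z+j)-g(z)-g'(z)j\ge c\min(j^2/w,|j|).$$
With probability $1/H$ the successor is state 0. If also $n_t\le H/32$, the temporal difference then has absolute value at least $\gamma^2H/3-2n_t\ge H/8$. So when $|X_t|\le w$ and $n_t\le H/32$, convexity adds at least $c_1\alpha_tw$ to the drift of $g(X_t)$, for a constant $c_1\le1$. In every case it adds at least $c_1\alpha_t(w-|X_t|-32n_t/H)$.

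It follows that $g(X_t)+2Y_t$ has drift at least $\alpha_t(c_1w-Cn_t/H)$ when $s_t=1$. We have $\mathbb P(s_t=1)\ge1/2$, and the expected increase of $g(X_t)+2Y_t$ over $[3T/4,T]$ is at most $10\bar n/\pi_2$. Summing the drifts gives
$$\frac{c_1w}2\le\frac{C\bar n}H+\frac{40\bar n}{\pi_2\alpha_TT}.\tag{7}$$
By (6), the right side is $O(\bar n\log T/H)$, while $w\ge H/\sqrt{40T\log T}$. □

The policy in Theorem 3 may be tuned to the MDP and to the budget. Optimizing over stationary policies therefore cannot improve the worst-case order in $H$.

### 4.2 Independent states

Now let the states $s_t$ be independent and uniform, so that coverage is ideal. The difficulty is that an inflated entry can be lowered only while its target is low, and slowly varying noise forces the agent to wait for such moments. In this subsection, $L=\log(SHT)$.

**Theorem 4** Let $H\ge4$, let the step size $\alpha\in(0,1]$ be constant, and let $S\ge CL$ be odd. There is an MDP with $S$ states and at most two actions per state, depending on $\alpha$ and $T$, on which every exploration policy has
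$$\mathbb E\|Q_T-Q^*\|\ge\frac cL\min\Big(1,\sqrt{\frac{SH^4}T}\Big).$$

*Proof.* Let $n=(S-3)/2$, and let $\ell\in[4,H]$ be a parameter. The states are as follows.

- Two absorbing states $\oplus$ and $\ominus$ have rewards 1 and 0. All other rewards are $1/2$.
- A state $o$ moves to $\oplus$ or $\ominus$ with equal probability.
- Decision states $d_1,\dots,d_n$ have two actions. Action 2 moves to a uniformly chosen decision state. Action 1 does the same, except that with probability $1/\ell$ it moves from $d_i$ to $z_i$.
- Each state $z_i$ moves to a uniformly chosen decision state with probability $1/\ell$, and to each absorbing state with probability $1/(2H)$. Otherwise it stays put.

Only the decision states offer a choice, and $Q^*=H/2$ off the absorbing states. Write $E_t=Q_t-Q^*$ and $E_t(s)=\max_aE_t(s,a)$. The errors at $\oplus$ and $\ominus$ are always nonnegative.

*Step 1: extreme step sizes.* Here we take $\ell=4$. If $\alpha T\le SH/2$, then $\mathbb EE_T(\ominus)=H(1-\alpha/(SH))^{T-1}\ge H/2$.

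Otherwise $o$ is visited at least $1/(2\alpha)$ times with probability at least $c$. Its error is at least $(\gamma H/2)\sum_j\pm\alpha(1-\alpha)^j$, with one independent sign per visit. By Khintchine's inequality, $\mathbb E\|E_T\|\ge cH\sqrt\alpha$. This proves the theorem unless
$$\frac{SH}{2T}<\alpha<\frac{c_3}{L^2}\min\Big(\frac1{H^2},\frac{SH^2}T\Big),\tag{8}$$
where $c_3$ is a small constant.

Assume (8) from now on, and set
$$\ell=\frac{C_1\alpha TL^2}{SH},\qquad b=\sqrt{\alpha\ell H}.$$
The constants below are fixed in the order $c_1,C_2,c_2,C_1,c_3$. For large $C_1$ and small $c_3$, (8) gives $\ell\in[4,H]$.

*Step 2: slow noise.* Let $\beta=1-\gamma(1-1/\ell-1/H)\in[1/\ell,3/\ell]$. Define processes $\xi_i(t)$ that change only at visits to $z_i$, by
$$\xi_i\leftarrow(1-\alpha\beta)\xi_i+\alpha\gamma\big(V^*(s_t')-H/2\big).$$
Start them independently from the stationary law of this recursion. They do not depend on the actions. Given the state sequence, $\xi_1(t),\dots,\xi_n(t)$ are independent and symmetric, with variance of order $b^2$. Each is a sum of independent terms bounded by $\alpha H\le\sqrt{c_3}\,b/L$.

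Split time into blocks of $B=\lceil c_2S\ell/(\alpha L)\rceil$ steps, with block $k\ge0$ starting at $t_k$. With probability at least $3/4$, for all $i$ and $k$ and all $t\le T$ in block $k$,
$$|\xi_i(t)|\le C_2b\sqrt L,\qquad\frac\gamma n\sum_j\xi_j(t)^+\ge3c_1b,\qquad|\xi_i(t)-\xi_i(t_k)|\le c_1b.\tag{9}$$
The first bound is Bernstein's inequality. For the second, the fourth moments are $O(b^4)$, so $\mathbb P(\xi_j(t)\ge cb)\ge c$ by Paley–Zygmund, and the Chernoff bound applies because $n\ge CL$. For the third, each $z_i$ has at most $2B/S$ visits per block with high probability. Bernstein's inequality then bounds the change within a block by
$$C\Big(\alpha\beta\frac BSb\sqrt L+\alpha\sqrt{BHL/S}+\alpha HL\Big)\le C(\sqrt{c_2}+\sqrt{c_3})\,b\le c_1b.$$

*Step 3: a barrier.* Put $\eta=c_1b/\ell$, $U=\eta H/6$ and $f_k=U-2kC_2b\sqrt L/\ell$. Since $k\le T/B\le H/(c_2C_1L)$, a large $C_1$ gives $U/2\le f_k\le U$. For $t$ in block $k$, define
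$$F_t(d_i,1)=f_k-3\eta+\frac{\gamma\xi_i(t_k)}\ell,\qquad F_t(d_i,2)=f_k-3\eta,\qquad F_t(z_i)=f_k-\ell\eta+\xi_i(t).$$
Also let $F_t(d_i)=\max_aF_t(d_i,a)$ and $F_t(\oplus)=F_t(\ominus)=0$. On the event (9), three facts hold.

- The average of $F_t(d_i)$ over $i$ is at least $f_k$.
- $F_t(d_i,a)$ and $F_t(z_i)-\xi_i(t)$ are nonincreasing in $t$.
- $|F_t|\le R:=C\eta H\sqrt L$, where $R+\eta\le H/2$ by (8).

The first fact and (9) give
$$\gamma P_{d_i,a}F_t\ge F_t(d_i,a)+\eta/2.\tag{10}$$
Indeed, discounting costs at most $U/H=\eta/6$. For $a=1$, the term $-\ell\eta$ and the change of $\xi_i$ within the block cost at most $\eta$ each. Similarly, since $\beta\ell\ge1$ and $\beta-\gamma/\ell\le2/H$,
$$\gamma P_{z_i}F_t-(1-\beta)\xi_i(t)\ge(1-\beta)(f_k-\ell\eta)+\gamma f_k/\ell\ge F_t(z_i)-\xi_i(t)+\eta/2.\tag{11}$$

*Step 4: the errors stay above the barrier.* Clip $F_t$ to $[-R,R]$, which changes nothing on (9). Fix a pair $x$ at some $d_i$ or $z_i$. If its $j$th update occurs at a time $t\le T$, let $\nu_j=\gamma(F_t(s_t')-P_xF_t)$, and otherwise let $\nu_j=0$. These are martingale differences under any exploration policy. By Azuma's inequality and (8), with probability at least $3/4$, for all such $x$ and all $m\le T$,
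$$\Big|\sum_{j\le m}\alpha(1-\alpha)^{m-j}\nu_j\Big|\le CR\sqrt{\alpha L}\le\eta/2.\tag{12}$$

On (9) and (12), we show by induction that $E_t\ge F_t$ at these pairs. For $x=(d_i,a)$, the error $E_t(x)$ is a convex combination of $H/2$ and of terms $\gamma E_{t'}(s'_{t'})$ with $t'<t$. The weights of these terms are those in (12). By the induction hypothesis, (10) and monotonicity, the $j$th term is at least $F_t(x)+\eta/2+\nu_j$. Since also $H/2\ge F_t(x)+\eta/2$, (12) gives $E_t(x)\ge F_t(x)$.

Likewise, $E_t(z_i)-\xi_i(t)$ is a convex combination of $H/2-\xi_i(1)$ and of terms $\gamma E_{t'}(s'_{t'})-(1-\beta)\xi_i(t')$. The same argument applies with (11) in place of (10).

Therefore, with probability at least $1/2$,
$$\|E_T\|\ge\frac1n\sum_iF_T(d_i)\ge\frac U2=\frac{c_1}{12}\sqrt{\frac{\alpha H^3}\ell}\ge\frac cL\sqrt{\frac{SH^4}T}.\qquad\square$$

On the same MDP, Algorithm 1 achieves error $\tilde O(\sqrt{SH^3/T})$ by switching to rollouts of mean length $H$.

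## 5 CONCLUSION

The extra factor of $H$ in the sample complexity of Q-learning depends on how the data are collected. It persists under every stationary policy and, with independent states, under every policy. It disappears when the agent follows the largest error along trajectories. Three questions remain open. Theorem 1 does not cover MDPs that are only communicating, such as River Swim, unless restarts are allowed. We do not know whether its two-sided guarantee can be obtained without an auxiliary estimate. Finally, our bounds concern Q-values and the selection of actions, and they do not give the optimal order for the long-run value lost by the greedy policy.
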